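# Complete Semidefinite Certificates for Monotone and Bi-Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a semidefinite certificate for strong monotonicity and Lipschitzness of neural networks that is *complete* in both bounds. It extends the sufficient condition of Wang, Dvijotham and Manchester by using linear identities between neurons, which are derived from three elementary rules. A ReLU network is $\mu$-strongly monotone and $\nu$-Lipschitz if and only if it can be certified with arbitrarily close bounds after adding neurons that leave its output unchanged. The same holds for bi-Lipschitz bounds. Moreover, feed-through networks certified with exactly $(\mu,\nu)$ are dense in the $\mu$-strongly monotone, $\nu$-Lipschitz maps. The second main result is that the usual quadratic constraints cannot achieve this. There is a nine-neuron network on $\mathbb R^3$ whose approximation by networks certified with those constraints, of any width and depth, requires a certified distortion of order $(\nu/\mu)^2$. This order is sharp.

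## 1. Introduction

A network with a certified property is only useful if the certificate leaves room for the map to be learned. For a Lipschitz bound alone, this question was recently settled: networks with a certified bound can approximate every map that obeys the bound [8, 13].

Invertible models need control from both sides. Wang, Dvijotham and Manchester [18] obtain it from layers that are $\mu$-strongly monotone and $\nu$-Lipschitz. Their main theorem is a sufficient semidefinite programming (SDP) condition for these two properties. The *distortion* $\tau=\nu/\mu$ bounds the conditioning of the layer and enters the convergence guarantees for its inversion.

However, that condition confines the output increment $\Delta y$ to the ball with diameter $[\mu\Delta x,\nu\Delta x]$. The two properties allow a much larger region. In this paper we ask what distortion must be *certified* in order to approximate every map whose true bounds are $(\mu,\nu)$. In dimension at least three, the answers are as follows.

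| Certificate | Certified distortion needed in the worst case |
|---|---|
| Main theorem of [18] | at least $(\tau+\sqrt{\tau^2-1})^2\sim4\tau^2$ |
| Standard quadratic constraints, any feedforward network | between $1+(\tau-1)^2/500$ and $(\tau+1)^2$ |
| **This paper** | $\tau$ |

### 1.1 Contributions

- We give an SDP condition that contains the main theorem of [18]. For ReLU networks it is also necessary, up to redundant neurons and an arbitrarily small margin. It also characterizes bi-Lipschitz bounds, without multiplying bounds over layers (Theorem 3.3(a,b)).
- We prove universal approximation of strongly monotone Lipschitz maps with no loss in either certified bound (Theorem 3.3(c)).
- We show that diagonal multipliers, even together with all pairwise product constraints for ReLU, must square the distortion (Theorem 4.2). A construction with two diagonal multipliers attains this order (Proposition 4.4).

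### 1.2 Related work

**Certification by quadratic constraints.** Diagonal multipliers were used for Lipschitz bounds in [7] and for general incremental quadratic constraints in [9]. The condition of [18] uses one such multiplier for both bounds. Its extension to dynamical models [19] works explicitly with the ball described above. Further quadratic constraints for ReLU appear in [6, 16]. Our lower bound covers these global constraints. It does not cover the copositivity conditions of [14], which describe the activation in isolation and are not semidefinite constraints.

**Expressivity under certification.** Goujon [8] and Murari, Furuya and Schönlieb [13] proved universality for vector-valued 1-Lipschitz maps. These are the closest approximation results, and they preserve a single quadratic inequality. Two inequalities behave differently: finite monotone Lipschitz data need not extend with the same constants [17]. Our lower bound finds such an obstruction inside a map that is already defined everywhere.

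**Identities and redundant neurons.** Pauli et al. [15] use a linear identity, the preservation of sums by GroupSort, in Lipschitz estimation. Mao, Zhang and Vechev [11] make a multi-neuron relaxation complete for output bounds by transforming the network without changing its function. We use related ideas for incremental bounds on all of $\mathbb R^n$, together with classical results on vector lattices and on isometric maps of polyhedra.

## 2. Preliminaries

For $\mathcal F:\mathbb R^n\to\mathbb R^n$, write $\Delta x=x-x'$ and $\Delta y=\mathcal F(x)-\mathcal F(x')$. Consider the quadratic forms
$$
q^\mu_{\rm mon}=\langle\Delta x,\Delta y\rangle-\mu\|\Delta x\|^2,\qquad
q^\nu_{\rm Lip}=\nu^2\|\Delta x\|^2-\|\Delta y\|^2,\qquad
q^\mu_{\rm inv}=\|\Delta y\|^2-\mu^2\|\Delta x\|^2 .
$$
Throughout, $0\le\mu<\nu$, and $\tau=\nu/\mu$ when $\mu>0$.

**Definition 2.1.** The class $\mathcal M(\mu,\nu)$ of **$\mu$-strongly monotone, $\nu$-Lipschitz** maps consists of those $\mathcal F$ with $q^\mu_{\rm mon}\ge0$ and $q^\nu_{\rm Lip}\ge0$ for all $x,x'$. For $\mu>0$, $\mathcal F$ is **$(\mu,\nu)$-bi-Lipschitz** if $q^\mu_{\rm inv}\ge0$ and $q^\nu_{\rm Lip}\ge0$ for all $x,x'$.

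Piecewise affine maps are understood to be continuous, with finitely many polyhedral pieces. Each is computed by a ReLU network [2]. Besides the classical theorems of Kirszbraun, Minty and Moreau, we use three known results.

**Fact 2.2** (Zalgaller, Krat, Akopyan; see [12, Corollary 1.3 and Theorem 2.6]). Give each simplex of a finite simplicial complex a Euclidean metric, so that the metrics agree on common faces. Then there is a continuous map from the complex to a Euclidean space that is affine and isometric on every simplex of some finite subdivision.

**Fact 2.3** (Yudin's theorem; see [3]). Consider an expression built from variables by real linear combinations and positive parts. If it vanishes for all real values of the variables, then it vanishes in every vector lattice, Archimedean or not.

**Fact 2.4** ([8, Theorem 1]). Every 1-Lipschitz map between Euclidean spaces is a locally uniform limit of ReLU multi-layer perceptrons whose weight matrices have spectral norm at most one.

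## 3. Complete Certificates for Monotone and Bi-Lipschitz Networks

We first fix the model and the identities that a certificate may use. We then state the SDP condition and the main theorem.

### 3.1 Feed-through networks

A *network* with $m$ neurons is a model
$$
v=Wz+Ux+b,\qquad z=\sigma(v),\qquad y=Kx+Yz+b_y, \tag{1}
$$
where $x,y\in\mathbb R^n$, the matrix $W\in\mathbb R^{m\times m}$ is strictly lower triangular, and the scalar activation $\sigma$ has slopes in $[0,1]$. Its *states* are the pairs $(x,z(x))$.

The *feed-through networks* (FTNs) of [18] have $K=\mu I$ and hidden layers that read only $x$ and the preceding layer. The main theorem of [18] states that an FTN belongs to $\mathcal M(\mu,\nu)$ if, for some positive diagonal $\Lambda$ and $\gamma=\nu-\mu$,
$$
Y=U^\top\Lambda,\qquad 2\Lambda-\Lambda W-W^\top\Lambda\succeq\tfrac2\gamma Y^\top Y. \tag{2}
$$

A *padding* of a network appends finitely many neurons with zero output weights. It computes the same map.

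### 3.2 Identities between neurons

A *form* is an affine function of the formal variables $(x,z)$. In particular, each preactivation $v_i$ is a form. An *identity* is a form that vanishes at every state.

For a ReLU network, let $\mathcal I$ be the smallest linear space of forms that is closed under the following rules. Here $f\equiv g$ means $f-g\in\mathcal I$.

- **(R1)** If $v_i\equiv tv_j$ with $t\in\mathbb R$, then $z_i\equiv|t|z_j+\min(t,0)v_j$.
- **(R2)** If $v_i\equiv1$ or $v_i\equiv z_j$, then $z_i\equiv v_i$.
- **(R3)** If $v_k\equiv z_i-v_j$ and $v_l\equiv z_j-v_i$, then $z_k+v_j\equiv z_l+v_i$.

For other activations put $\mathcal I=\{0\}$. Every element of $\mathcal I$ is an identity. The first two rules are immediate for ReLU, and in the third both sides equal $\max(0,v_i,v_j)$.

**Remark 3.1.** The space $\mathcal I$ can be computed in polynomially many arithmetic operations. One tests the $O(m^4)$ premises by linear algebra and repeats while the dimension grows, which happens at most $n+m+1$ times. In (R1), $t$ is unique unless $v_j\equiv0$, and then the instances with $t=0$ suffice.

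### 3.3 SDP conditions and their converse

Let $\mathcal E\subseteq\mathbb R^{n+m}$ be the subspace on which the linear parts of all elements of $\mathcal I$ vanish. For any $(\Delta x,\Delta z)$, put $\Delta v=W\Delta z+U\Delta x$ and $\Delta y=K\Delta x+Y\Delta z$.

**Definition 3.2.** A network **certifies** a quadratic form $q$ if there is a diagonal $\Lambda\succeq0$ with
$$
q(\Delta x,\Delta y)-2\langle\Delta v-\Delta z,\Lambda\Delta z\rangle\ge0\qquad\text{for all }(\Delta x,\Delta z)\in\mathcal E. \tag{3}
$$
The certificate is **plain** if (3) holds on all of $\mathbb R^{n+m}$. Different $q$ may use different multipliers.

In a basis of $\mathcal E$, condition (3) is a linear matrix inequality of order at most $n+m$ in $m$ scalar unknowns.

**Theorem 3.3.**

**(a)** A network that certifies $q^\mu_{\rm mon}$ and $q^\nu_{\rm Lip}$ belongs to $\mathcal M(\mu,\nu)$. Every FTN satisfying (2) certifies both.

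**(b)** A ReLU network belongs to $\mathcal M(\mu,\nu)$ if and only if, for every $\varepsilon>0$, some padding certifies $q^{\mu-\varepsilon}_{\rm mon}$ and $q^{\nu+\varepsilon}_{\rm Lip}$. For $\mu>0$, it is $(\mu,\nu)$-bi-Lipschitz if and only if, for every $\varepsilon\in(0,\mu)$, some padding certifies $q^{\mu-\varepsilon}_{\rm inv}$ and $q^{\nu+\varepsilon}_{\rm Lip}$.

**(c)** A map $\mathbb R^n\to\mathbb R^n$ belongs to $\mathcal M(\mu,\nu)$ if and only if it is a locally uniform limit of ReLU FTNs that certify $q^\mu_{\rm mon}$ and $q^\nu_{\rm Lip}$.

All certificates here are global. Parts (b) and (c) rest on the following statement.

**Proposition 3.4.** Let a ReLU network compute $\mathcal F$. Let $q$ be a quadratic form with $q(\xi,J\xi)>0$ whenever $\xi\neq0$ and $J$ is the Jacobian of $\mathcal F$ on some open set. Suppose that either

1. $q(0,\eta)\le0$ for all $\eta$, or
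2. $\mathcal F$ is bijective and $q(\xi,0)\le0$ for all $\xi$.

Then some padding certifies $q$.

**Remark 3.5.** For fixed hidden weights and biases, the two conditions in Theorem 3.3(a) are jointly convex in $K$, $Y$ and the multipliers. Unlike (2), they depend on the biases, through $\mathcal I$.

## 4. Limits of Certificates Without Identities

One might hope to obtain Theorem 3.3(c) from plain certificates and larger networks. We show that this is impossible, even with a richer set of constraints.

### 4.1 Standard certificates

Take two formal copies $(x,z)$ and $(x',z')$ of the variables in (1), and put $\bar z=z-v$ and $\bar z'=z'-v'$.

**Definition 4.1.** A **standard certificate** for $q$ is either a plain certificate or, for ReLU networks, a polynomial identity
$$
q(x-x',y-y')=\sum_j\ell_j^2+\sum_{g,h}c_{gh}\,gh+\sum_i\left(d_iz_i\bar z_i+d_i'z_i'\bar z_i'\right). \tag{4}
$$
Here the $\ell_j$ are affine, $c_{gh}\ge0$, $d_i,d_i'\in\mathbb R$, and $g,h$ range over $1$ and all coordinates of $z,\bar z,z',\bar z'$.

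For ReLU, a plain certificate is a special case of (4), since
$$
\Delta z_i(\Delta v_i-\Delta z_i)=z_i\bar z_i'+z_i'\bar z_i-z_i\bar z_i-z_i'\bar z_i' .
$$
The same expansion shows that (4) includes the slope constraint between any two neurons of either copy.

### 4.2 A quadratic loss in distortion

With indices modulo 3, define $\zeta,\mathcal H_\star:\mathbb R^3\to\mathbb R^3$ by
$$
\zeta_i(x)=\max\Bigl\{0,\ \min\Bigl\{x_i,\ \max\Bigl\{x_i-2x_{i+1},\ \frac{x_i-2x_{i+1}+4x_{i+2}}9\Bigr\}\Bigr\}\Bigr\}, \tag{5}
$$
$$
\mathcal H_\star(x)=\bigl(I-\tfrac12\mathbf 1\mathbf 1^\top\bigr)\zeta(x)+\tfrac1{16}\mathbf 1\mathbf 1^\top x .
$$
For $n>3$, apply $\mathcal H_\star$ to the first three coordinates and set the other outputs to zero. Put
$$
\mathcal F_\star(x)=\mu x+s\mathcal H_\star(x),\qquad s=\tfrac8{21}(\nu-\mu).
$$
Each maximum or minimum costs one neuron, so $\mathcal F_\star$ is a ReLU network with nine neurons.

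**Theorem 4.2.** Let $n\ge3$. Then $\mathcal F_\star\in\mathcal M(\mu,\nu)$. Suppose that $\mathcal F_\star$ is a pointwise limit of networks, of any sizes, with standard certificates for $q^{\mu'}_{\rm mon}$ and $q^{\nu'}_{\rm Lip}$, where $\mu'\in\mathbb R$ and $\nu'>0$. Then
$$
(\mu-\mu')(\nu'-\mu')\ge\frac{(\nu-\mu)^2}{2000}. \tag{6}
$$
In particular, $\mu'=\mu$ is impossible for every finite $\nu'$. If $\mu'>0$, then $\nu'/\mu'\ge1+(\tau-1)^2/500$.

**Remark 4.3.** In contrast, one padding of the nine neurons, independent of $\mu$ and $\nu$, certifies $q^\mu_{\rm mon}$ and $q^\nu_{\rm Lip}$ for $\mathcal F_\star$ in the sense of Definition 3.2. See Appendix B.4.

The order $\tau^2$ is attained by plain certificates. For large $\tau$, they already improve on (2) by a factor of about four.

**Proposition 4.4.** Let $\mu>0$, $\delta>0$ and $\rho=\sqrt{\nu^2-\mu^2}$.

**(a)** Every map in $\mathcal M(\mu,\nu)$ is a locally uniform limit of ReLU networks with plain certificates for $q^{\mu'}_{\rm mon}$ and $q^{\nu'}_{\rm Lip}$, where
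$$
\mu'=\mu-\delta,\qquad \nu'=\mu+\rho+\frac{\rho^2}{4\delta}.
$$
For $\delta=\mu/2$, this gives $\nu'/\mu'\le(\tau+1)^2$.

**(b)** Let $n\ge2$. If every map in $\mathcal M(\mu,\nu)$ is a pointwise limit of FTNs satisfying (2) with bounds $0<\mu'<\nu'$, then $\nu'/\mu'\ge(\tau+\sqrt{\tau^2-1})^2$.

## 5. Conclusion

Linear identities between neurons turn the diagonal-multiplier SDP into a complete certificate for monotone and bi-Lipschitz ReLU networks. Without them, standard certificates for monotonicity and Lipschitzness lose a square in the distortion, regardless of network size.

Our completeness proof gives no bound on the size of the padding. We also do not give an unconstrained parameterization of all weights, as [18] does for (2). These two questions remain open, as does Theorem 4.2 for $n=2$.

## A. Proofs for Section 3

Padding can only enlarge $\mathcal I$. A certificate therefore survives further padding, with zero multipliers on the new neurons.

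### A.1 Every identity can be derived

**Lemma A.1.** Any finite set of identities of a ReLU network is contained in the space $\mathcal I$ of some padding.

*Proof.* Build an infinite network in countably many stages. At each stage, for every form $f$ in finitely many existing variables, add a neuron with preactivation $f$. Every neuron has finitely many ancestors, so the finite paddings inside this network form a directed family that exhausts it. The union $\mathcal I_\infty$ of their spaces $\mathcal I$ is a linear space closed under (R1)–(R3). It suffices to show that it contains every identity.

Let $L$ be the space of all forms modulo $\mathcal I_\infty$. For $f\in L$, let $f^+$ be the class of $z_i$, where $i$ is any neuron whose preactivation represents $f$. This is well defined by (R1) with $t=1$. Rules (R1) and (R2) also give
$$
(tf)^+=tf^+\quad(t\ge0),\qquad(-f)^+=f^+-f,\qquad1^+=1 .
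$$
Define $f\vee g=g+(f-g)^+$. This operation is idempotent and commutative, and it commutes with translations and nonnegative scalings.

Rule (R3) says that $(f\vee0)\vee g=(g\vee0)\vee f$. Applying this to $f-h$ and $g-h$ and translating by $h$ gives
$$
(f\vee h)\vee g=(g\vee h)\vee f=f\vee(h\vee g).
$$
So $\vee$ is associative. The relation $f\le g\iff f\vee g=g$ is therefore a partial order with supremum $\vee$, invariant under translations and nonnegative scalings. Thus $L$ is a vector lattice, and $f^+=f\vee0$ is its positive part.

Let $\ell$ be an identity. Substitute $z_i=v_i^+$ recursively in $\ell$, and replace each constant term $c$ by $ct^+$, where $t$ is a new variable. Call the resulting expression $T(x,t)$. For real $x$ and $t>0$,
$$
T(x,t)=t\,\ell\bigl(x/t,z(x/t)\bigr)=0 .
$$
By continuity $T(x,0)=0$, and so $T$ also vanishes for $t<0$. By Fact 2.3, $T$ vanishes in $L$. Its value at the classes of $x_1,\dots,x_n,1$ is the class of $\ell$. Hence $\ell\in\mathcal I_\infty$. ∎

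### A.2 Proof of Proposition 3.4

We first find piecewise affine maps $G,f_k$ and numbers $\lambda_k\ge0$, with $f_k$ scalar, such that for all $x,x'$,
$$
q(\Delta x,\Delta\mathcal F)=\|\Delta G\|^2+2\sum_k\lambda_k\,\Delta\sigma(f_k)\,\bigl(\Delta f_k-\Delta\sigma(f_k)\bigr). \tag{7}
$$
We then turn (7) into a certificate.

*Step 1: a sum of squares on each piece.* Multiply all biases of the network by a new input $t$. This gives a positively homogeneous map $\hat{\mathcal F}(x,t)$ with $\hat{\mathcal F}(x,1)=\mathcal F(x)$. Choose a finite simplicial fan that covers the half-space $t\ge0$ and on whose cones $\hat{\mathcal F}$ is linear.

On each maximal cone, $\hat{\mathcal F}(x,t)=Jx+ta$, where $J$ is a Jacobian of $\mathcal F$ on an open set. So, for large $c$, the function
$$
\hat q(x,t)=q\bigl(x,\hat{\mathcal F}(x,t)\bigr)+ct^2
$$
is given on each cone by a positive definite quadratic form. These forms agree on the spans of common faces.

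Cut each cone down to the simplex spanned by $0$ and its ray generators, and give this simplex the Euclidean metric defined by $\hat q$. Apply Fact 2.2, and translate the resulting map so that it sends $0$ to $0$. The cones over the small simplices with vertex $0$ form a finer simplicial fan $\Sigma$ covering the half-space. Extend the map linearly from these simplices to their cones. We obtain a continuous map $\hat G$, linear on each cone of $\Sigma$, with
$$
\|\hat G(x,t)\|^2=\hat q(x,t).
$$
Put $G(x)=\hat G(x,1)$.

*Step 2: the remainder.* Let $r_1,\dots,r_N$ generate the rays of $\Sigma$. Each $u=(x,t)$ has a unique expansion $u=\sum_jh_j(u)r_j$ with nonnegative coefficients supported on one cone. The functions $h_j$ are continuous and linear on each cone.

Put $\Psi(u)=(x,t,\hat{\mathcal F}(u),\hat G(u))$, so that $\Psi(u)=\sum_jh_j(u)\Psi(r_j)$. Let $\beta$ be the symmetric bilinear form associated with
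$$
(x,t,y,g)\mapsto q(x,y)+ct^2-\|g\|^2,
$$
and let $\beta_{ij}=\beta(\Psi(r_i),\Psi(r_j))$. By Step 1, $\beta(\Psi(u),\Psi(u))=0$ for all $u$. By polarization, $\beta_{ij}=0$ whenever $r_i$ and $r_j$ lie in a common cone.

For $u=(x,1)$ and $u'=(x',1)$, expanding $\beta(\Delta\Psi,\Delta\Psi)$ gives
$$
d(x,x'):=q(\Delta x,\Delta\mathcal F)-\|\Delta G\|^2=-2\beta\bigl(\Psi(u),\Psi(u')\bigr)=\sum_{i,j}\beta_{ij}\Delta h_i\Delta h_j. \tag{8}
$$
Call the slices $t=1$ of the cones *cells*. Then $d(x,x')=0$ when $x$ and $x'$ lie in a common cell.

*Step 3: the sign of the remainder.* We claim that $d\ge0$ everywhere.

In case 1, split the segment from $x'$ to $x$ into pieces $[x_{l-1},x_l]$, each contained in a cell. Write $x_l-x_{l-1}=\theta_l\Delta x$, with $\theta_l>0$ and $\sum_l\theta_l=1$. The function $(\eta,g)\mapsto q(\Delta x,\eta)-\|g\|^2$ is concave and vanishes at each point
$$
\theta_l^{-1}\bigl(\mathcal F(x_l)-\mathcal F(x_{l-1}),\ G(x_l)-G(x_{l-1})\bigr).
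$$
The average of these points with weights $\theta_l$ is $(\Delta\mathcal F,\Delta G)$. Jensen's inequality gives $d\ge0$.

In case 2, the images of the cells are convex polyhedra covering $\mathbb R^n$. Split the segment from $\mathcal F(x')$ to $\mathcal F(x)$ into pieces, each contained in one such image. By injectivity, the preimages of the ends of each piece lie in a common cell. The same argument now applies to the concave function $(\xi,g)\mapsto q(\xi,\Delta\mathcal F)-\|g\|^2$. This proves the claim.

By (8), homogeneity and continuity, $\beta(\Psi(u),\Psi(u'))\le0$ for all $u,u'$ in the closed half-space. In particular, every $\beta_{ij}\le0$.

If $\beta_{ij}<0$, then $r_i$ and $r_j$ share no cone, so $h_ih_j=0$ everywhere. The function $f=h_i-h_j$ then satisfies $\sigma(f)=h_i$ and $f-\sigma(f)=-h_j$. Take one $f_k=f(\cdot,1)$ for each such pair $i<j$, with $\lambda_k=-\beta_{ij}$. Then (8) becomes (7).

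*Step 4: the certificate.* Pad the network so that each coordinate of $G$ is the value of a form, and each $f_k$ is the preactivation of a neuron. Give that neuron the multiplier $\lambda_k$, and give all other neurons the multiplier zero. By (7), the quadratic form
$$
R(\Delta x,\Delta z)=q(\Delta x,\Delta y)-2\langle\Delta v-\Delta z,\Lambda\Delta z\rangle-\|\Delta G\|^2
$$
vanishes at every difference of two states. For states $s_0,s,s'$, it thus vanishes at $s-s_0$, at $s'-s_0$ and at their difference. By polarization, $R$ vanishes on the span $\mathcal E_0$ of all differences of states.

A linear functional that annihilates $\mathcal E_0$ is constant on states, so it is the linear part of an identity. Apply Lemma A.1 to a basis of these functionals. The subspace $\mathcal E$ of the resulting padding projects into $\mathcal E_0$. On $\mathcal E$, the left side of (3) therefore equals $\|\Delta G\|^2\ge0$. ∎

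### A.3 Proof of Theorem 3.3

*Part (a).* Differences of states lie in $\mathcal E$ and satisfy $\Delta z_i(\Delta v_i-\Delta z_i)\ge0$. So any certified $q$ is nonnegative on all input-output increments.

Now assume (2). For arbitrary $(\Delta x,\Delta z)$, put $a=Y\Delta z=\Delta y-\mu\Delta x$ and $c=\nu\Delta x-\Delta y$, so that $a+c=\gamma\Delta x$. Then
$$
2\langle\Delta v-\Delta z,\Lambda\Delta z\rangle\le2\langle a,\Delta x\rangle-\tfrac2\gamma\|a\|^2=\tfrac2\gamma\langle a,c\rangle. \tag{9}
$$
Moreover,
$$
\gamma\,q^\mu_{\rm mon}=\langle a,c\rangle+\|a\|^2,\qquad \gamma\,q^\nu_{\rm Lip}=2\nu\langle a,c\rangle+(\nu+\mu)\|c\|^2 .
$$
Hence $\Lambda/2$ and $\nu\Lambda$ give plain certificates for the two forms.

*Part (b).* The "if" statements follow by letting $\varepsilon\to0$. For the converses, apply Proposition 3.4 to the two forms in turn. The margin $\varepsilon$ gives the required strict positivity. The forms $q_{\rm mon}$ and $q_{\rm Lip}$ fall under case 1. The form $q_{\rm inv}$ falls under case 2, because a bi-Lipschitz map $\mathbb R^n\to\mathbb R^n$ is injective and has a range that is closed and, by invariance of domain, open.

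*Part (c).* The class $\mathcal M(\mu,\nu)$ is closed under pointwise limits, which gives one direction.

For the other, let $\mathcal F\in\mathcal M(\mu,\nu)$. After mollification we may assume that $\mathcal F$ is smooth, with Jacobians in the convex set
$$
\mathcal J=\{J:\ J+J^\top\succeq2\mu I,\ \|J\|\le\nu\}.
$$
This set contains the operator-norm ball with centre $cI$ and radius $r$, where $c=(\nu+\mu)/2$ and $r=(\nu-\mu)/2$.

Put $g(x)=\mathcal F(x)-\mathcal F(0)-cx$, so that $\|g(x)\|\le2\nu\|x\|$. Fix a ball $B$ about the origin and $\theta\in(0,1)$. Choose a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ with $\chi=1$ on $B$ and $\|x\|\,\|\nabla\chi(x)\|\le\theta r/(4\nu)$. A slowly decreasing function of $\log\|x\|$ will do. The map
$$
\tilde{\mathcal F}(x)=\mathcal F(0)+cx+(1-\theta)\chi(x)g(x)
$$
equals $\mathcal F-\theta g$ on $B$. Its Jacobian is
$$
\bigl[(1-(1-\theta)\chi)\,cI+(1-\theta)\chi\,D\mathcal F\bigr]+(1-\theta)g\nabla\chi^\top .
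$$
By convexity, the ball of radius $\theta r$ about the bracketed matrix lies in $\mathcal J$. The last term has norm at most $\theta r/2$.

Now interpolate $\tilde{\mathcal F}$ affinely on the standard triangulation of a fine cubic grid. Since $\tilde{\mathcal F}$ is smooth and is affine outside a compact set, the interpolant has finitely many pieces, and its values and Jacobians converge uniformly as the mesh shrinks. Thus $\mathcal F$ is a locally uniform limit of piecewise affine maps with Jacobians in the interior of $\mathcal J$.

Represent such a map by a ReLU network. Using $x=\sigma(x)-\sigma(-x)$, we may take $K=\mu I$. By Proposition 3.4, some padding certifies $q^\mu_{\rm mon}$ and $q^\nu_{\rm Lip}$.

It remains to arrange this network in layers. Let layer $k$ contain neurons $z_{k,1},\dots,z_{k,k}$, where
$$
z_{k,i}=\sigma(z_{k-1,i})\quad(i<k),\qquad z_{k,k}=\sigma\Bigl(\sum_{i<k}W_{ki}z_{k-1,i}+(Ux+b)_k\Bigr).
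$$
Let the output read $z_{k,k}$ in place of $z_k$. This is an FTN, and (R2) gives $z_{k,i}\equiv z_{i,i}$. Hence all derivations and both certificates carry over, with $z_{i,i}$ in place of $z_i$ and zero multipliers on the copies. ∎

## B. Proofs for Section 4

### B.1 The example

Let
$$
Q=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad\text{so that}\quad Q+Q^\top=2\cdot\mathbf 1\mathbf 1^\top .
$$
This matrix lies on the boundary of the secant criterion for diagonal stability [1]. We claim that $\zeta(x)$ is the unique solution of
$$
\zeta_i=\max(0,\,x_i-2\zeta_{i+1}),\qquad i=1,2,3. \tag{10}
$$
Eliminating $\zeta_2$ and $\zeta_3$ gives the equivalent equation
$$
0=\max\bigl\{-\zeta_1,\ \min\{x_1-\zeta_1,\ \max\{x_1-2x_2-\zeta_1,\ x_1-2x_2+4x_3-9\zeta_1\}\}\bigr\}.
$$
Dividing the last entry by 9 does not change the sign of the right side. This gives (5) for $i=1$, and the other coordinates follow by cyclic symmetry.

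Put $w=Q\zeta-x$. Then (10) says that $\zeta\ge0$, $w\ge0$ and $\zeta_iw_i=0$. From $x=Q\zeta-w$ and $\mathbf 1^\top x=3\cdot\mathbf 1^\top\zeta-\mathbf 1^\top w$, we obtain
$$
\begin{aligned}
\langle\Delta x,\Delta\mathcal H_\star\rangle
&=\bigl(\mathbf 1^\top\Delta\zeta-\tfrac14\mathbf 1^\top\Delta x\bigr)^2-\langle\Delta\zeta,\Delta w\rangle\\
&=\tfrac1{16}\bigl(\mathbf 1^\top(\Delta\zeta+\Delta w)\bigr)^2+\langle\zeta,w'\rangle+\langle\zeta',w\rangle .
\end{aligned} \tag{11}
$$
So $\mathcal H_\star$ is monotone.

For $S\subseteq\{1,2,3\}$, consider the cone where $w_i=0$ for $i\in S$ and $\zeta_i=0$ for $i\notin S$. There $\zeta_S=Q_{SS}^{-1}x_S$. These inverses have norms $1$, $1+\sqrt2$ and $1/\sqrt3$ for $|S|=1,2,3$. Hence $\mathcal H_\star$ has Lipschitz constant at most $1+\sqrt2+\frac3{16}<\frac{21}8$. It follows that $\mathcal F_\star\in\mathcal M(\mu,\nu)$.

**Six points.** Let $P$ consist of the points $p_i=Qe_i$ and $\bar p_i=-e_i$ for $i=1,2,3$, extended by zeros if $n>3$. At these points $(\zeta,w)$ equals $(e_i,0)$ and $(0,e_i)$, respectively.

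Call a pair of distinct points an *edge* unless it is one of the pairs $\{p_i,\bar p_i\}$. The twelve edges form the octahedral graph. Their squared lengths are $6,2,6,10$, each listed value accounting for three edges. Together with (11), this gives
$$
\langle\Delta p,\Delta\mathcal H_\star\rangle=0\ \text{ on every edge},\qquad\sum_{\rm edges}\|\Delta p\|^2=72. \tag{12}
$$

Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero. Put $k(p_i)=\omega_i$ and $k(\bar p_i)=\omega_i+2\omega_{i+1}$. Then
$$
\sum_{p\in P}k(p)=0,\qquad\sum_{p\in P}p\,k(p)^\top=0,\qquad\Bigl\|\sum_{p\in P}\mathcal H_\star(p)k(p)^\top\Bigr\|_F^2=3. \tag{13}
$$
The first two equations are immediate. For the third, $\sum_p\zeta(p)k(p)^\top$ has rows $\omega_i^\top$, and both terms containing $\mathbf 1\mathbf 1^\top$ vanish.

Let $\Omega$ be the $6\times6$ Gram matrix of the vectors $k(p)$. Direct calculation shows that:

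- its diagonal entries are $1$ or $3$;
- its entries on edges are at most $3/2$;
- its entries at $(p_i,\bar p_i)$ are zero;
- $\Omega\mathbf 1=0$, and $\|\Omega\|=6$ because $\sum_pk(p)k(p)^\top=6I$.

In the language of rigidity theory [5], $\mathcal H_\star$ is an infinitesimal flex of a twisted octahedron, and $\Omega$ is a positive semidefinite stress matrix.

### B.2 Proof of Theorem 4.2

**Lemma B.1.** Let a network $\mathcal N$ have standard certificates for $q^{\mu'}_{\rm mon}$ and $q^{\nu'}_{\rm Lip}$. Put $\mathcal N_0(x)=\mathcal N(x)-\mu'x$. Then
$$
\Bigl\|\sum_{p\in P}\mathcal N_0(p)k(p)^\top\Bigr\|_F^2\le12(\nu'-\mu')\sum_{\rm edges}\langle\Delta p,\Delta\mathcal N_0\rangle. \tag{14}
$$

*Proof.* The idea is that standard certificates remain valid when the neurons carry vectors instead of numbers. We test them on four such vector-valued inputs.

*Step 1: four copies of the six points.* Let $A$ be the adjacency matrix of the octahedral graph. Its row sums are $4$ and its eigenvalues are $4,0,-2$. Put $C=2I+\frac12A-\frac13\Omega$. By the listed properties of $\Omega$, the matrix $C$ has nonnegative entries and row sums $4$. Consider
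$$
\Gamma=\begin{bmatrix}4I&C&A&C\\C&4I&C&A\\A&C&4I&C\\C&A&C&4I\end{bmatrix}.
$$
The discrete Fourier transform in the block index reduces $\Gamma$ to the diagonal blocks
$$
8I+2A-\tfrac23\Omega,\qquad4I-A,\qquad\tfrac23\Omega,\qquad4I-A .
$$
All four are positive semidefinite. So $\Gamma$ is the Gram matrix of vectors $u_{\alpha,p}$ in $V=\mathbb R^{24}$, indexed by $\alpha\in\{1,2,3,4\}$ and $p\in P$.

For $f:P\to\mathbb R$, put $f^\alpha=\sum_pf(p)u_{\alpha,p}$. For vector-valued $f$, apply this to each coordinate. Every block $\Gamma_{\alpha\alpha'}$ is symmetric with row sums $4$, so
$$
\langle f^\alpha-f^{\alpha'},g^\alpha-g^{\alpha'}\rangle=\sum_{p,p'}\Gamma_{\alpha\alpha'}(p,p')\,\bigl(f(p)-f(p')\bigr)\bigl(g(p)-g(p')\bigr). \tag{15}
$$
Also,
$$
\|f^1-f^2+f^3-f^4\|^2=4f^\top(4I+A-2C)f=\tfrac83\Bigl\|\sum_pf(p)k(p)\Bigr\|^2. \tag{16}
$$
By (15), the vector $u_0=\sum_pu_{\alpha,p}$ does not depend on $\alpha$.

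*Step 2: lifting the network.* We define $\Phi:V^n\to V^n$ by running (1) with every scalar variable replaced by a vector in $V$. The weights are unchanged and each bias is multiplied by $u_0$. Regarding $v_i$ and $z_i$ as functions on $P$, we choose an activation $\sigma_i:V\to V$ with $\sigma_i(v_i^\alpha)=z_i^\alpha$ for all $\alpha$, as follows.

Suppose first that both certificates are plain. By (15) and the slope restriction,
$$
\bigl\langle z_i^\alpha-z_i^{\alpha'},\ (v_i-z_i)^\alpha-(v_i-z_i)^{\alpha'}\bigr\rangle\ge0 .
$$
Thus $v_i^\alpha\mapsto2z_i^\alpha-v_i^\alpha$ is well defined and 1-Lipschitz. By Kirszbraun's theorem it extends to a 1-Lipschitz map $R_i:V\to V$. Take $\sigma_i=(\mathrm{id}+R_i)/2$. Then $\langle\Delta\sigma_i,\Delta v-\Delta\sigma_i\rangle\ge0$ for all pairs of arguments in $V$.

Otherwise the activation is ReLU, and both certificates have the form (4). By Zorn's lemma, the vectors $u_{\alpha,p}$ lie in a maximal set $\mathcal K\subseteq V$ with pairwise nonnegative inner products. By maximality, $\mathcal K$ equals its dual cone (cf. [4]). In particular it is a closed convex cone containing $u_0$. By Moreau's decomposition [10], every $v\in V$ can be written uniquely as $z-\bar z$ with $z,\bar z\in\mathcal K$ orthogonal. Take $\sigma_i(v)=z$. For fixed $\alpha$ the vectors $u_{\alpha,p}$ are mutually orthogonal, so the decomposition of $v_i^\alpha$ is $z_i^\alpha-\bar z_i^\alpha$, as required.

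In both cases, induction over the neurons gives $\Phi(x^\alpha)=\mathcal N^\alpha$, where $x$ denotes the inclusion $P\to\mathbb R^n$.

A homogeneous quadratic identity remains true when its variables are vectors and its products are inner products. Homogenize each certificate and substitute $u_0$ for the constant $1$. The squares remain nonnegative. By the choice of $\sigma_i$, each multiplier term is nonnegative or zero. So $\Phi$ is $\mu'$-strongly monotone and $\nu'$-Lipschitz. Consequently, $\Phi_0=\Phi-\mu'\,\mathrm{id}$ satisfies
$$
0\le\langle\Delta X,\Delta\Phi_0\rangle\le(\nu'-\mu')\|\Delta X\|^2,\qquad\Phi_0(x^\alpha)=\mathcal N_0^\alpha. \tag{17}
$$

*Step 3: two segments with a common midpoint.* Let $S$ be the left side of (14), and let $T$ be the sum over edges on its right side. By (13) and (16),
$$
X:=\tfrac12(x^1+x^3)=\tfrac12(x^2+x^4).
$$
By (16), the vector $d=\frac12(\mathcal N_0^1-\mathcal N_0^2+\mathcal N_0^3-\mathcal N_0^4)$ satisfies $\|d\|^2=\frac23S$. By (15),
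$$
\langle x^1-x^3,\mathcal N_0^1-\mathcal N_0^3\rangle=\langle x^2-x^4,\mathcal N_0^2-\mathcal N_0^4\rangle=2T .
$$
Fix $h\in V^n$. Average the monotonicity inequalities between $X+h$ and the points $x^1,x^3$. Do the same for $X-h$ and $x^2,x^4$. This gives
$$
\begin{aligned}
\bigl\langle\Phi_0(X+h)-\tfrac12(\mathcal N_0^1+\mathcal N_0^3),\,h\bigr\rangle+\tfrac12T&\ge0,\\
\bigl\langle\Phi_0(X-h)-\tfrac12(\mathcal N_0^2+\mathcal N_0^4),\,-h\bigr\rangle+\tfrac12T&\ge0.
\end{aligned}
$$
Adding these and using the upper bound in (17), we get
$$
2(\nu'-\mu')\|h\|^2-\langle d,h\rangle+T\ge0 .
$$
Since $h$ is arbitrary, $\|d\|^2\le8(\nu'-\mu')T$, which is (14). ∎

Inequality (14) passes to pointwise limits. For $\mathcal F_\star$, equations (12) and (13) turn it into
$$
3s^2\le12\cdot72\,(\nu'-\mu')(\mu-\mu').
$$
Since $s^2/288=(\nu-\mu)^2/1984.5$, this proves (6). As $\nu'\ge\mu'$, it forces $\mu'<\mu$. If $\mu'>0$, then $\mu'(\mu-\mu')\le\mu^2/4$, and so
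$$
\frac{\nu'}{\mu'}-1\ge\frac{(\nu-\mu)^2}{2000\,\mu'(\mu-\mu')}\ge\frac{(\tau-1)^2}{500}. \qquad ∎
$$

### B.3 Proof of Proposition 4.4

*Part (a).* The quadratic forms with plain certificates make up a convex cone that contains all squares. We use three consequences.

- The networks in Fact 2.4 have plain certificates for the Lipschitz bound $1$. This follows by telescoping $\|\Delta v\|^2-\|\Delta z\|^2=\|\Delta v-\Delta z\|^2+2\langle\Delta v-\Delta z,\Delta z\rangle$ over the layers.
- Certified Lipschitz bounds multiply under composition.
- They add under sums, because $\|\xi+\eta\|^2\le(a+b)(\|\xi\|^2/a+\|\eta\|^2/b)$ for $a,b>0$.

Let $\mathcal F\in\mathcal M(\mu,\nu)$ and $\mathcal H=\mathcal F-\mu\,\mathrm{id}$. Then $\mathcal H$ is monotone, and
$$
\|\Delta\mathcal H\|^2=\|\Delta\mathcal F\|^2-2\mu\langle\Delta x,\Delta\mathcal F\rangle+\mu^2\|\Delta x\|^2\le\rho^2\|\Delta x\|^2 .
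$$
Put $\lambda=4\delta/\rho^2$. By Minty's theorem [10], $\mathcal R=2(\mathrm{id}+\lambda\mathcal H)^{-1}-\mathrm{id}$ is defined everywhere and is 1-Lipschitz. Use Fact 2.4 to approximate $\mathcal H/\rho$ by $\mathcal N_1$ and $\mathcal R$ by $\mathcal N_2$. Form the network
$$
g=\rho\,\mathcal N_1(x),\qquad u=x+\lambda g,\qquad h=\frac{u-\mathcal N_2(u)}{2\lambda},\qquad y=\mu x+h .
$$
Since $\mathcal R(x+\lambda\mathcal H(x))=x-\lambda\mathcal H(x)$, these networks converge locally uniformly to $\mathcal F$.

The three rules above give a plain certificate for the Lipschitz bound $\mu+(1+\lambda\rho)/\lambda=\nu'$. A plain certificate for $q_{\rm mon}^{\mu-\delta}$ follows from the expansion
$$
\langle\Delta x,\Delta h\rangle+\delta\|\Delta x\|^2
=\frac{\|\Delta u\|^2-\|\Delta\mathcal N_2\|^2}{4\lambda}
+\frac\lambda4\bigl(\rho^2\|\Delta x\|^2-\|\Delta g\|^2\bigr)
+\lambda\bigl\|\Delta h-\tfrac12\Delta g\bigr\|^2 .
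$$
For $\delta=\mu/2$, we get $\nu'/\mu'=\tau^2+1+2\sqrt{\tau^2-1}\le(\tau+1)^2$.

*Part (b).* By (9), every limit of such FTNs satisfies
$$
\langle\Delta y-\mu'\Delta x,\ \nu'\Delta x-\Delta y\rangle\ge0 .
$$
Take $\nu$ times the rotation by $\arccos(1/\tau)$ in one coordinate plane, which belongs to $\mathcal M(\mu,\nu)$. For $\Delta x$ in that plane, the inequality gives
$$
(\mu'+\nu')\mu\ge\nu^2+\mu'\nu'\ge2\nu\sqrt{\mu'\nu'}.
$$
Thus $\sqrt{\nu'/\mu'}+\sqrt{\mu'/\nu'}\ge2\tau$, which is the claimed bound. ∎

### B.4 Proof of Remark 4.3

Append three neurons with preactivations $x_i-2\zeta_{i+1}$. By (10), their outputs equal $\zeta_i$. By Lemma A.1, these three identities belong to $\mathcal I$ after further padding. On $\mathcal E$, the terms $\Delta z(\Delta v-\Delta z)$ of the three neurons then sum to $-\langle\Delta\zeta,\Delta w\rangle$. So the first line of (11) certifies that $\mathcal H_\star$ is monotone.

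By Proposition 3.4, a further padding certifies the Lipschitz bound $21/8$ for $\mathcal H_\star$. None of these neurons depends on $\mu$ or $\nu$. Scaling by $s$ and adding $\mu x$ gives certificates for $q^\mu_{\rm mon}$ and $q^\nu_{\rm Lip}$, since the sum rule of B.3 also holds on $\mathcal E$ and $\mu+21s/8=\nu$. ∎
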